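# Passivity and accuracy limits of hybrid and exact differentiators

Claude

*Autonomous unpublished manuscript*

**Abstract:** The continuous hybrid differentiator of Wang and Lin was motivated by the trembling of motors under velocity feedback. The standard guarantee against such trembling is passivity, and this paper determines how much passivity a differentiator can have at a given accuracy. Let the acceleration be bounded by $L>0$ and the noise by $\varepsilon$, and let the measurements be locally Lipschitz. Consider all causal differentiators that are output passive with index $\mu\in[0,1)$ relative to every admissible motion. The least $C$ for which their ultimate worst-case error can be at most $C\sqrt{L\varepsilon}$ for all $\varepsilon>0$ is $2/\sqrt{1-\max\{\mu,1/2\}}$. Hence the optimal constant $2\sqrt2$ of exact differentiation is compatible with index $1/2$ and with no larger index. The bound is attained by solving a boundary value problem on the whole past input. We also give a necessary and sufficient passivity condition for two-state differentiators with odd monotone corrections. It shows that the hybrid differentiator is not passive for any gains covered by the Lyapunov analysis of Wang and Lin.

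**Keywords:** differentiator, passivity index, worst-case accuracy, frequency analysis.

## 1. Introduction

Velocity is often obtained by differentiating a measured position and is then fed back to damp a mechanical system. The estimate must be accurate under noise. It should also not feed energy into resonances of the load, which may be poorly known.

Linear differentiators have explicit error bounds [2], and the first-order filtered derivative is passive, which underlies its use in robot control [3]. However, they are not exact. Levant's differentiator [4] is exact on signals with bounded acceleration, but it contains a switching term. Linear corrections were added to this algorithm in [5].

In [1], Wang and Lin point out that chattering of the estimate can make a motor tremble. They propose the continuous hybrid differentiator

$$\begin{aligned}\dot x_1&=x_2-k_1|e|^{\frac{1+\alpha}{2}}\operatorname{sgn}e-k_2e,\\ \dot x_2&=-k_3|e|^{\alpha}\operatorname{sgn}e-k_4e,\end{aligned}\qquad e=x_1-v,\quad 0<\alpha<1. \tag{1}$$

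They study its error by a Lyapunov function and its damping by describing functions. They do not analyse the feedback loop.

In [6], Seeber and Haimovich prove that the least worst-case error of a causal exact differentiator is $2\sqrt{2L\varepsilon}$, and they attain it. This theory has been extended to Lipschitz outputs [7] and to arbitrary order [8]. Homogeneous $L_2$ gains from noise to error are estimated in [9]. These results concern open-loop accuracy. To our knowledge, the accuracy that an exact differentiator can retain under a passivity constraint has not been determined.

In this paper, we first find exactly when a two-state differentiator with odd monotone corrections, such as (1), is passive (Theorem 1). We then prove a lower bound on the noise error of every causal differentiator with a positive passivity index (Theorem 2). At index $1/2$, this bound is attained by a differentiator built from the second correction term of (1) alone (Theorem 3). For exact differentiators we attain it at every index in $[1/2,1)$, which gives the complete trade-off stated in the abstract (Theorems 4 and 5). In that range, the accuracy constant of every two-state design of Theorem 1 is at least $\sqrt2$ times the optimum.

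The construction is a minimum-energy estimator in the sense of Mortensen [10], applied to the derivative of the measurement. The link between optimality and the index $1/2$ is classical for regulators [11, 12]. The contributions here are the sharp bounded-noise estimates, the construction for larger indices, the matching lower bound and the two-state criterion.

## 2. Preliminaries

An *input* is a locally Lipschitz function $v:[0,\infty)\to\mathbb R$. No bound on its slope is imposed. For $L\ge0$, let $F_L$ be the set of functions whose derivative is $L$-Lipschitz.

**Definition 1:** A *differentiator* is a causal map from inputs $v$ to locally square integrable outputs $y$. Its worst-case error after time $T$ and its ultimate worst-case error are

$$E_T(L,\varepsilon)=\sup_{v,v_0}\ \operatorname*{ess\,sup}_{t\ge T}|y(t)-\dot v_0(t)|,\qquad E(L,\varepsilon)=\lim_{T\to\infty}E_T(L,\varepsilon). \tag{2}$$

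The supremum is over inputs $v$ and signals $v_0\in F_L$ with $|v-v_0|\le\varepsilon$ and $v(0)=\dot v_0(0)=0$.

Restricting the initial values strengthens our lower bounds. Our upper bounds hold for all initial values.

**Definition 2:** For $\mu\in\mathbb R$ and a locally Lipschitz reference velocity $q$, let

$$w=(y-q)(\dot v-q)-\mu(y-q)^2. \tag{3}$$

A differentiator is *$\mu$-passive with allowance* $\Lambda:\mathbb R\to[0,\infty]$ if there is a function $\beta:\mathbb R^2\to[0,\infty)$ such that

$$\int_0^T\big[w+\Lambda(\dot q)\big]dt\ge-\beta(v(0),q(0)) \tag{4}$$

for all $v$, $q$ and $T$. It is *$\mu$-passive on $F_L$* if this holds with $\Lambda=0$ on $[-L,L]$ and $\Lambda=\infty$ elsewhere. We call $\mu$ the *index* and write $\nu=1-\mu$.

The differentiator does not know $q$, and $v$ need not belong to $F_L$. When $\Lambda(0)=0$, the choice $q=0$ gives ordinary passivity for $\mu=0$ and output strict passivity for $\mu>0$. If (4) holds for one index, it holds for all smaller ones.

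**Assumption 1.** The function $\phi$ is odd and nondecreasing, and it is continuous and positive on $(0,\infty)$. In differential equations, which are understood almost everywhere, $\phi(0)$ stands for any value in $[-\phi(0+),\phi(0+)]$.

For such a function, put

$$H(e)=\int_0^e\phi,\qquad H^*(a)=\sup_e\,[ae-H(e)].$$

The function $H^*$ is even and nonnegative, and it vanishes on $[-\phi(0+),\phi(0+)]$. If $a=\phi(e)$, then

$$H^*(a)=ae-H(e),\qquad H^*(a')\ge H^*(a)+e(a'-a)\quad\text{for all }a'. \tag{5}$$

**Remark 1.** For $\phi=L\operatorname{sgn}$ with $L>0$, we have $H(e)=L|e|$, and passivity with allowance $H^*$ is passivity on $F_L$. For the second correction term of (1), $H^*$ is finite everywhere.

Given an input $u$ and a time $t>0$, consider the boundary value problem

$$\ddot x(s)=\phi\big(x(s)-u(s)\big)\quad(0\le s\le t),\qquad x(0)=u(0),\quad x(t)=u(t). \tag{6}$$

**Lemma 1.** Under Assumption 1, problem (6) has a unique solution $x^t$ with Lipschitz derivative. Define $P[u](t)=\dot x^t(t)$.

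(a) Let $x,\bar x$ satisfy the differential equation in (6) with inputs $u,\bar u$, and let $m$ be a constant. If $u-\bar u\ge m$ on $[0,t]$ and $x-\bar x\ge m$ at both endpoints, then $x-\bar x\ge m$ on $[0,t]$.

(b) $P[u]$ is continuous and bounded on each interval $(0,T]$.

(c) For every locally Lipschitz $q$ and every $T$,

$$\int_0^T\Big[(P[u]-q)(\dot u-q)-\tfrac12(P[u]-q)^2+H^*(\dot q)\Big]dt\ge0. \tag{7}$$

**Proof:** The functional $\int_0^t[\frac12\dot x^2+H(x-u)]ds$ is continuous, convex and coercive on the functions in $W^{1,2}(0,t)$ with the prescribed boundary values. It therefore has a minimizer. Its Euler–Lagrange inclusion is (6), and the right-hand side of (6) is bounded.

(a) Wherever $x-\bar x<m$, we have $x-u<\bar x-\bar u$, so $\ddot x\le\ddot{\bar x}$. On a component of this open set, $x-\bar x$ would be concave and equal to $m$ at both ends. This is impossible. Uniqueness follows by taking $\bar u=u$ and $m=0$.

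(b) Comparison with the zero solution gives $\min_{[0,t]}u\le x^t\le\max_{[0,t]}u$. Hence $|\ddot x^t|\le K$ for a constant $K$ and all $t\le T$. The mean of $\dot x^t$ is $(u(t)-u(0))/t$, so $\dot x^t$ is uniformly bounded too.

For $t<t'\le T$, it follows that $|x^{t'}(t)-u(t)|\le K'(t'-t)$ for a constant $K'$. By (a), $|x^{t'}-x^t|\le K'(t'-t)$ on $[0,t]$. Taylor's formula now gives

$$|P[u](t')-P[u](t)|\le K(t'-t)+Ks+\frac{2K'(t'-t)}{s},\qquad 0<s\le t,$$

which proves continuity.

(c) Let $J_t(q)=\int_0^t[\frac12(q-\dot u)^2+H^*(\dot q)]ds$. Put $g=\dot x^t$ and $W=x^t-u$. Then $\dot W=g-\dot u$, $\dot g=\phi(W)$ and $W(0)=W(t)=0$. By convexity and (5),

$$J_t(q)-J_t(g)\ge\int_0^t\big[\dot W(q-g)+W(\dot q-\dot g)\big]ds=0.$$

Thus $j(t)=J_t(g)$ is the minimum of $J_t$. Restricting $g$ to $[0,t-h]$ and using the Cauchy–Schwarz inequality, we get

$$\frac{j(t)-j(t-h)}{h}\ge\frac1{2h}\int_{t-h}^t(g-\dot u)^2ds\ge\frac12\Big(\frac1h\int_{t-h}^t(g-\dot u)\,ds\Big)^2 .$$

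So $j$ is nonnegative and nondecreasing, and $\dot j\ge\frac12(P[u]-\dot u)^2$ almost everywhere. Therefore

$$\frac12\int_0^T(P[u]-\dot u)^2dt\le j(T)\le J_T(q).$$

Expanding the square of $(P[u]-q)-(\dot u-q)$ gives (7). ∎

**Lemma 2.** Let $\phi=L\operatorname{sgn}$ with $L>0$, and let $0<s\le t$.

(a) For inputs $u,\bar u$ and $\eta=u-\bar u$,

$$P[u](t)-P[\bar u](t)\le Ls+\frac{\eta(t)-\min_{[0,t]}\eta}{s}. \tag{8}$$

(b) Let $r\in F_L$ and $P[u](t)>\dot r(t)$. Let $(t_0,t]$ be the largest interval in $(0,t]$ that ends at $t$ and on which $P[u]>\dot r$. Then

$$P[u](t)-\dot r(t)\le Ls+\frac1s\max_{t_0\le\tau\le t}\int_\tau^t(\dot u-\dot r). \tag{9}$$

**Proof:** (a) Let $z$ be the difference of the two solutions of (6). Then $|\ddot z|\le2L$ and $z(t)=\eta(t)$. By Lemma 1(a) and Taylor's formula,

$$\min_{[0,t]}\eta\le z(t-s)\le\eta(t)-s\dot z(t)+Ls^2 .$$

(b) Let $\bar u=u$ on $[0,t_0]$ and $\bar u=u(t_0)+r-r(t_0)$ afterwards. If $t_0=0$, then $\bar u$ itself solves (6) for the input $\bar u$, because $\phi(0)$ may take any value in $[-L,L]$. If $t_0>0$, continuity gives $P[u](t_0)=\dot r(t_0)$, and the solution is $x^{t_0}$ continued by $\bar u$. In both cases $P[\bar u](t)=\dot r(t)$, and (8) becomes (9). ∎

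## 3. Problem statement

### A. Differentiators in velocity feedback

Consider a motor with a flexible load,

$$M\ddot p+B\dot p+Kp=b\,(f(t)-Dy),\qquad v=b^{\mathrm T}p. \tag{10}$$

Here $M$ is symmetric positive definite, $B$ and $K$ are symmetric positive semidefinite, and $D>0$. Let $p_0$ be a motion of the ideal loop, in which $y$ is the true velocity, and suppose that $b^{\mathrm T}p_0\in F_L$. Put

$$q=b^{\mathrm T}\dot p_0,\qquad \tilde p=p-p_0,\qquad V=\tfrac12\dot{\tilde p}^{\mathrm T}M\dot{\tilde p}+\tfrac12\tilde p^{\mathrm T}K\tilde p.$$

Then $\dot V\le-D(y-q)(\dot v-q)$. If the differentiator is $\mu$-passive on $F_L$, every solution of the actual loop satisfies

$$V(T)+D\mu\int_0^T(y-q)^2dt\le V(0)+D\beta. \tag{11}$$

For $\mu>0$, this excludes sustained oscillation of the feedback force about its ideal value. It requires no knowledge of the load and no bound on the actual acceleration. Converse results, which show that output strict passivity is needed for stability with all passive environments, are given in [13].

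### B. Hybrid and robust exact differentiators

Both (1) and Levant's differentiator have the form

$$\dot x_1=x_2-\phi_1(e),\qquad \dot x_2=-\phi_2(e),\qquad e=x_1-v,\qquad x(0)=0. \tag{12}$$

The estimate used in [1] is $x_2$. The other usual choice is $\dot x_1=x_2-\phi_1(e)$. If solutions are not unique, (2) and (4) refer to all solutions.

**Theorem 1:** Let $\phi_1,\phi_2$ satisfy Assumption 1, with $\phi_1$ continuous and strictly increasing. Let $L\ge0$ and $\mu<1$.

(a) With output $x_2$, system (12) is not $\mu$-passive on $F_L$.

(b) With output $\dot x_1$, it is $\mu$-passive on $F_L$ if and only if $\phi_2(0+)\ge L$ and

$$(1-\mu)\big(\phi_1(a)+\phi_1(b)\big)^2\ge(a+b)\big(\phi_2(a)+\phi_2(b)+2L\big)\quad\text{for all }a,b>0. \tag{13}$$

(c) Under the conditions in (b), the output $\dot x_1$ has $E(L,\varepsilon)\ge\sqrt{8L\varepsilon/(1-\mu)}$ for every $\varepsilon>0$.

**Proof:** Put $z=x_2-q$ and $d=\dot q\in[-L,L]$, so that $\dot z=-(\phi_2(e)+d)$. For $y=\dot x_1$ we have $y-q=z-\phi_1(e)$ and $\dot v=y-\dot e$. Hence

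$$w=\nu\big(z-\phi_1(e)\big)^2+e\dot z+\frac{d}{dt}\Big[\int_0^e\phi_1-ez\Big]. \tag{14}$$

*Sufficiency in (b).* By the Cauchy–Schwarz inequality and (13), for all $z$ and all $a,b>0$,

$$a-\frac{\nu(z-\phi_1(a))^2}{\phi_2(a)+L}\le-b+\frac{\nu(z+\phi_1(b))^2}{\phi_2(b)+L}. \tag{15}$$

Let $\psi(z)$ be the supremum of the left side over $a$. It is lower semicontinuous and locally bounded, and it lies between the two sides of (15). We claim that

$$\nu\big(z-\phi_1(e)\big)^2\ge\big(e-\psi(z)\big)\big(\phi_2(e)+d\big). \tag{16}$$

For $e>0$, this follows from $0\le\phi_2(e)+d\le\phi_2(e)+L$ and the left side of (15) with $a=e$. For $e<0$, use the right side with $b=-e$. For $e=0$, the limits from both sides give (16) at the two extreme values of $\phi_2(0)$, and hence at all intermediate values.

By (14) and (16), $\int_0^Tw\,dt\ge S(T)-S(0)$, where

$$S=\int_0^e\phi_1-ez+\int_0^z\psi. \tag{17}$$

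Condition (13) forces $\phi_1$ to be unbounded, so it is invertible. Taking $z=\phi_1(a)$ in (15) gives $\psi\ge\phi_1^{-1}$ on $(0,\infty)$. Taking $z=-\phi_1(b)$ gives $\psi\le\phi_1^{-1}$ on $(-\infty,0)$. Young's inequality then gives $S\ge0$, so (4) holds with $\beta=S(0)$.

*Necessity in (b).* Every locally Lipschitz $e$ with $e(0)=0$ occurs along a solution: integrate (12) with this $e$ and set $v=x_1-e$. We may also choose $d$ freely, with $q(0)=0$. If $(e,z,d)$ is eventually periodic, then (4) requires the integral of $w$ over a period to be nonnegative.

Choose $e^\pm\ne0$ and $d^\pm\in[-L,L]$ such that

$$A=\phi_2(e^+)+d^+>0,\qquad B=-\phi_2(e^-)-d^->0.$$

Any state $(e,z)=(e^+,z_0)$ can be reached. First move to $(e,d)=(-1,0)$ and wait until $z$ is large. Then move to $(e^+,d^+)$ and wait until $z=z_0$.

From this state, alternate between $(e^+,d^+)$ for a time $h/A$ and $(e^-,d^-)$ for a time $h/B+O(h^2)$. Join these stages by linear ramps of duration $h^2$, and choose the $O(h^2)$ term so that $z$ returns exactly to $z_0$. By (14), the integral of $w$ over a period is

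$$h\Big[\frac{\nu(z_0-\phi_1(e^+))^2}{A}+\frac{\nu(z_0-\phi_1(e^-))^2}{B}-(e^+-e^-)\Big]+O(h^2).$$

Letting $h\to0$ and minimizing over $z_0$, we obtain

$$\nu\big(\phi_1(e^+)-\phi_1(e^-)\big)^2\ge(e^+-e^-)(A+B). \tag{18}$$

The choice $e^+=a$, $e^-=-b$, $d^\pm=\pm L$ gives (13).

Suppose that $\phi_2(0+)<L$. Since $\phi_1$ is monotone, there is $a>0$ at which $\phi_1$ is differentiable and $\phi_2(a)<L$. For $e^+=a$ and $0<e^-<a$, we can choose $d^\pm\in[-L,L]$ so that $A=B=L-\phi_2(a)$. Then (18) fails as $e^-\to a$, because its left side is $O((a-e^-)^2)$.

*Part (a).* For $y=x_2$,

$$w=z\big(\nu z-\phi_1(e)\big)+e\dot z-\frac{d}{dt}(ez).$$

Use the same cycle with $e^\pm=\pm1$, $d^\pm=0$ and $z_0=0$. The integral over a period is $-2h+O(h^2)$, which is negative for small $h$.

*Part (c).* Letting $b\to0$ in (13) gives $\nu\phi_1(a)^2\ge4La$. Fix $0<a<2\varepsilon$. Keep the system at rest until an arbitrary time $T$, and let $e$ fall linearly to $-a$ in a short time $h$. On this ramp, $x_1$ and $x_2$ are nonnegative and $O(h)$. So $v=x_1-e$ stays within $\varepsilon$ of the constant signal $v_0=\varepsilon$, while $y(T+h)\ge\phi_1(a)$. Keep $v$ constant afterwards. Letting $a\to2\varepsilon$ gives $E(L,\varepsilon)\ge\phi_1(2\varepsilon)\ge\sqrt{8L\varepsilon/\nu}$. ∎

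For homogeneous corrections, the storage function (17) has the form of the Lyapunov functions of Cruz-Zavala and Moreno [14].

**Corollary 1:** Consider (1) with positive gains and output $\dot x_1$, and let $\mu<1$.

(a) For $0<\alpha<1$, it is not $\mu$-passive on any $F_L$ with $L>0$. Its largest index on $F_0$ is

$$\min\Big\{1-c(\alpha)\frac{k_3}{k_1^2},\ 1-\frac{k_4}{k_2^2}\Big\},\qquad c(\alpha)=\sup_{0<s\le1}\frac{(1+s)(1+s^\alpha)}{(1+s^{(1+\alpha)/2})^2}\in[1,2]. \tag{19}$$

(b) For $\alpha=0$, where $k_2=k_4=0$ is also allowed, it is $\mu$-passive on $F_L$ if and only if

$$k_3\ge L,\qquad (1-\mu)k_1^2\ge2(k_3+L),\qquad (1-\mu)k_2^2\ge k_4. \tag{20}$$

**Proof:** The first statement follows from $\phi_2(0+)=0$. In (13), put $b=sa$. The limit $a\to0$, for each $s$, gives the condition on $k_1,k_3$. The limit $a\to\infty$ gives the condition on $k_2,k_4$. Conversely, these conditions are (13) for the nonlinear part and (13) with $L=0$ for the linear part. They can be added, since $(X+Y)^2\ge X^2+Y^2$ for $X,Y\ge0$. ∎

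**Remark 2.** By (19), the hybrid differentiator has the smaller of the indices of its two parts. The Lyapunov argument of [1] requires the matrix $\Omega_1$ in its equation (56) to be positive definite. The lower right $2\times2$ minor of this matrix is a positive multiple of $(1+\alpha)k_4-2k_2^2$. Hence all gains covered by that argument satisfy $k_4>k_2^2$, and the index (19) is negative. For $L=0$, the cycles above use only $q=0$. So ordinary passivity fails for these gains, with either output.

### C. Arbitrary causal differentiators

The next bound assumes nothing about the structure of the differentiator. It shows that passivity forces an immediate response to a sudden change of the measurement, even when that change is noise.

**Theorem 2:** Let $\phi$ satisfy Assumption 1, let $0\le L\le\phi(0+)$ and $0<\mu<1$, and put

$$\gamma(s)=\sqrt{\frac{H(s)+Ls}{1-\mu}},\qquad s\ge0.$$

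Every differentiator that is $\mu$-passive with allowance $H^*$ satisfies

$$\int_0^\Delta E(L,s/2)\,ds\ge\int_0^\Delta\gamma(s)\,ds-\beta(0,0)\qquad\text{for all }\Delta>0. \tag{21}$$

In particular, a bound $E(L,\varepsilon)\le\kappa\,\gamma(2\varepsilon)$ for all $\varepsilon>0$ requires $\kappa\ge1$. If $\beta(0,0)=0$, the same is true of a bound for all sufficiently small $\varepsilon$.

**Proof:** We may assume that $E(L,\Delta/2)<\infty$. Indeed, if $E(L,s/2)=\infty$ for some $s<\Delta$, then (21) is trivial by monotonicity. Otherwise we can approach $\Delta$ from below.

*Step 1: a clean input.* Let $r(t)=-Lt^2/2$, and let $\dot r+\xi$ be the output for the input $r$. Since $H^*(-L)=0$, inequality (4) with $q=\dot r$ gives

$$\mu\int_0^\infty\xi^2dt\le\beta(0,0). \tag{22}$$

*Step 2: a reference that accelerates in advance.* Fix $0<\sigma<\Delta$ and put $Y=\gamma(\Delta)$. The solution of

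$$\dot g=\phi(W)+L,\qquad W=\max\{\sigma,\gamma^{-1}(g)\}$$

rises from $0$ to $Y$ in a finite time $\tau$. For $T>\tau$, place this rise on $[T-\tau,T]$, with $g=0$ before it and $g=Y$ after it. Take $q=\dot r+g$.

Outside the rise, $H^*(\dot q)=0$. During the rise, $\dot q=\phi(W)$, and (5) gives

$$H^*(\dot q)=W\dot g-\nu\gamma(W)^2\le W\dot g-\nu g^2 .$$

For the input $v=r$ on $[0,T]$, we have

$$w=\nu g^2+(2\mu-1)g\xi-\mu\xi^2\le\nu g^2+g|\xi|.$$

Therefore

$$\int_0^T\big[w+H^*(\dot q)\big]dt\le\int_0^YW\,dg+\rho_T=\Delta Y-\int_\sigma^\Delta\gamma(s)\,ds+\rho_T, \tag{23}$$

where $\rho_T=Y\int_{T-\tau}^T|\xi|\,dt$. By (22), $\rho_T\to0$ as $T\to\infty$.

*Step 3: a fast ramp.* Let $0<h<\Delta/Y$. On $[T,T+h]$, continue the input by

$$v(t)=r(t)+s(t),\qquad s(t)=\Delta(t-T)/h.$$

If the ramp were stopped at height $s$, the whole input would lie within $s/2$ of the signal $r+s/2\in F_L$. By causality, $y-\dot r\le E_T(L,s/2)$ almost everywhere on the part of the ramp below height $s$. Apply this to all rational $s$. Since a monotone function has at most countably many discontinuities, we get

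$$y(t)-\dot r(t)\le E_T\big(L,s(t)/2\big)\quad\text{for almost every }t\in[T,T+h].$$

On this interval $\dot v-q=\Delta/h-Y>0$. Dropping the term $-\mu(y-q)^2$, we obtain

$$\int_T^{T+h}w\,dt\le\Big(1-\frac{hY}{\Delta}\Big)\Big(\int_0^\Delta E_T(L,s/2)\,ds-\Delta Y\Big). \tag{24}$$

By (4), the sum of the right sides of (23) and (24) is at least $-\beta(0,0)$. Let $h\to0$, then let $T\to\infty$ using dominated convergence, and finally let $\sigma\to0$. This proves (21).

If $E(L,s/2)\le\kappa\gamma(s)$ on $(0,\Delta)$, then (21) gives $(1-\kappa)\int_0^\Delta\gamma\le\beta(0,0)$. The integral is positive and tends to infinity with $\Delta$, which proves the last two statements. ∎

## 4. Passive differentiators with optimal accuracy

### A. Passivity and robustness of the boundary value differentiator

At each time $t$, solve (6) with $u=v$ and return the final slope:

$$y(t)=P[v](t). \tag{25}$$

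This uses only the input on $[0,t]$, so it is causal.

**Theorem 3:** Under Assumption 1, differentiator (25) is $\frac12$-passive with allowance $H^*$ and $\beta=0$. For all $L,\varepsilon\ge0$, all $v_0\in F_L$, all inputs with $|v-v_0|\le\varepsilon$ and all $t>0$,

$$|y(t)-\dot v_0(t)|^2\le2\big[H(2\varepsilon)+2L\varepsilon+H^*(L)\big]+\frac{4\varepsilon^2}{t^2}. \tag{26}$$

For $L\le\phi(0+)$, it attains equality in (21) with $\mu=1/2$.

**Proof:** Passivity is Lemma 1(c). Let $z=x^t-v_0$ and $G(e)=H(e)+Le$. Then $|z(0)|\le\varepsilon$ and $|z(t)|\le\varepsilon$. Since $x^t-v\le z+\varepsilon$, we have $\ddot z\le G'(z+\varepsilon)$, where $G'$ is the right derivative.

By symmetry, it suffices to treat the case $\dot z(t)>2\varepsilon/t$. By the mean value theorem, there is a last time $s<t$ with $\dot z(s)=2\varepsilon/t$, and $\dot z>0$ on $(s,t]$. Multiplying the differential inequality by $\dot z$ and integrating gives

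$$\frac12\dot z(t)^2-\frac{2\varepsilon^2}{t^2}\le G(z(t)+\varepsilon)-G(z(s)+\varepsilon)\le G(2\varepsilon)+H^*(L).$$

Here we used $0\le z(t)+\varepsilon\le2\varepsilon$ and $\inf G=-H^*(L)$. This proves (26). If $L\le\phi(0+)$, then $H^*(L)=0$, so $E(L,\varepsilon)\le\gamma(2\varepsilon)$. Together with Theorem 2, this gives equality in (21). ∎

**Remark 3.** Take the hybrid correction $\phi(e)=k_3|e|^\alpha\operatorname{sgn}e+k_4e$, with $0<\alpha<1$ and $k_3,k_4>0$. Without noise, (26) gives

$$|y(t)-\dot v_0(t)|\le\min\Big\{\sqrt{\frac{2\alpha k_3}{1+\alpha}}\Big(\frac{L}{k_3}\Big)^{\frac{1+\alpha}{2\alpha}},\ \frac{L}{\sqrt{k_4}}\Big\}.$$

This has the exponent of Theorem 1 in [1], and it holds for every $t>0$ with no further condition on the gains. For this $\phi$, the optimality statement of Theorem 3 concerns only the noise term $\sqrt{2H(2\varepsilon)}$ at $L=0$.

### B. Exact differentiator with a prescribed index

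Let $\phi=L\operatorname{sgn}$ with $L>0$. For $1/2\le\mu<1$, put $\theta=2(1-\mu)\in(0,1]$ and define $y$ by

$$y=P[u],\qquad \theta u(t)=v(t)-(1-\theta)\int_0^ty(s)\,ds. \tag{27}$$

For $\mu=1/2$ this is (25). The design does not use $\varepsilon$.

**Theorem 4:** For every input $v$, equations (27) have a unique solution with $u$ locally Lipschitz. They define a differentiator that is $\mu$-passive on $F_L$ with $\beta=0$. If $v_0\in F_L$ and $|v-v_0|\le\varepsilon$, then

$$|y(t)-\dot v_0(t)|\le2\sqrt{\frac{L\varepsilon}{1-\mu}}\qquad\text{for all }t>\sqrt{\frac{\varepsilon}{(1-\mu)L}}. \tag{28}$$

In particular, without noise it is exact for all $t>0$.

**Proof:** *Existence.* Let $R$ be a Lipschitz constant of $v$ on $[0,T]$, and let $\operatorname{sat}$ denote saturation to $[-R,R]$. The $(2R/\theta)$-Lipschitz functions $u$ with $\theta u(0)=v(0)$ form a compact convex subset of $C[0,T]$. The map

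$$u\mapsto\frac1\theta\Big(v-(1-\theta)\int_0^{\,\cdot}\operatorname{sat}P[u]\,ds\Big)$$

sends this set into itself. By (8), uniform convergence of $u$ implies pointwise convergence of $P[u]$. The map is therefore continuous by bounded convergence, and Schauder's theorem gives a fixed point $u$.

Suppose that $P[u](t)>R$, and apply Lemma 2(b) with $\dot r=R$. On $(t_0,t]$ we have $\theta\dot u=\dot v-(1-\theta)R\le\theta R$. So (9) gives $P[u](t)-R\le Ls$ for arbitrarily small $s$, a contradiction. By symmetry $P[u]\ge-R$. Thus the saturation is inactive and (27) holds.

*Uniqueness.* Let $(u,y)$ and $(\bar u,\bar y)$ be two solutions. Put $\eta=u-\bar u$ and $m(t)=\min_{[0,t]}\eta$. Then $\eta(0)=0$ and $\theta\dot\eta=-(1-\theta)(y-\bar y)$.

Where $\eta=m$, letting $s\to0$ in (8) gives $y\le\bar y$, and hence $\dot\eta\ge0$. The locally Lipschitz function $m$ satisfies $\dot m=\dot\eta$ almost everywhere on $\{\eta=m\}$, and $\dot m=0$ on $\{\eta>m\}$. So $\dot m\ge0$ almost everywhere, which gives $\eta\ge0$. Exchanging the solutions gives $\eta=0$. Existence and uniqueness on every $[0,T]$ yield a causal map.

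*Passivity.* From (27),

$$\dot v-q=\theta(\dot u-q)+(1-\theta)(y-q).$$

For $|\dot q|\le L$, inequality (7) therefore gives

$$\int_0^T(y-q)(\dot v-q)\,dt\ge\Big(\frac\theta2+1-\theta\Big)\int_0^T(y-q)^2dt=\mu\int_0^T(y-q)^2dt.$$

*Accuracy.* By symmetry, suppose that $y(t)>\dot v_0(t)$. Apply Lemma 2(b) with $r=v_0$, and write $\delta=v-v_0$. For $t_0\le\tau\le t$,

$$\theta\int_\tau^t(\dot u-\dot v_0)=\delta(t)-\delta(\tau)-(1-\theta)\int_\tau^t(y-\dot v_0)\le2\varepsilon,$$

because $y>\dot v_0$ on $(t_0,t]$. Hence

$$y(t)-\dot v_0(t)\le Ls+\frac{\varepsilon}{(1-\mu)s},\qquad 0<s\le t.$$

Taking the infimum over $s$ proves (28). ∎

**Theorem 5:** Let $L>0$ and $0\le\mu<1$. There is a differentiator that is $\mu$-passive on $F_L$ and satisfies $E(L,\varepsilon)\le C\sqrt{L\varepsilon}$ for all $\varepsilon>0$ if and only if

$$C\ge\begin{cases}2\sqrt2,&0\le\mu\le\frac12,\\[1mm] \dfrac{2}{\sqrt{1-\mu}},&\frac12\le\mu<1.\end{cases} \tag{29}$$

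For $\mu\ge1$, no finite $C$ is possible.

**Proof:** Sufficiency follows from Theorem 4 with index $\max\{\mu,1/2\}$.

For $0<\mu<1$, Theorem 2 with $\phi=L\operatorname{sgn}$ has $\gamma(2\varepsilon)=2\sqrt{L\varepsilon/(1-\mu)}$. Hence $C\ge2/\sqrt{1-\mu}$. Letting the index tend to $1$ excludes $\mu\ge1$.

The bound $C\ge2\sqrt2$ is due to Seeber and Haimovich [6]. We recall their argument in the setting of Definition 1. The assumed error bound implies $E(L,0)=0$. The functions $v=\frac L2\max\{t-T,0\}^2$ and $v_0=\varepsilon-v$ both belong to $F_L$. They differ by at most $\varepsilon$ until $t=T+\sqrt{2\varepsilon/L}$, when their derivatives differ by $2\sqrt{2L\varepsilon}$. By causality, $E_T(L,0)+E_T(L,\varepsilon)\ge2\sqrt{2L\varepsilon}$. Now let $T\to\infty$. ∎

## 5. Frequency analysis of passivity

For a stable linear map from $\dot v$ to $y$ with transfer function $\mathcal G$, an index $\mu$ corresponds to $\operatorname{Re}\mathcal G(i\omega)\ge\mu|\mathcal G(i\omega)|^2$. For $\mu>0$, the phase lag is then at most $90^\circ$ and the gain is at most $1/\mu$. The index is thus a measure of lag and resonance that remains exact for nonlinear systems.

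The describing function method of [1] replaces $\phi_1,\phi_2$ by amplitude-dependent gains $N_1,N_2$. For the output $\dot x_1$, it gives

$$\mathcal G(s)=\frac{N_1s+N_2}{s^2+N_1s+N_2},\qquad \inf_\omega\operatorname{Re}\frac1{\mathcal G(i\omega)}=1-\frac{N_2}{N_1^2}=1-\frac1{4\varsigma^2}, \tag{30}$$

where $\varsigma=N_1/(2\sqrt{N_2})$ is the damping coefficient. By Theorem 1, formula (30) gives the exact largest index on $F_0$ if the describing functions are replaced by the chord slopes

$$N_k(a,b)=\frac{\phi_k(a)+\phi_k(b)}{a+b},\qquad k=1,2, \tag{31}$$

and the infimum is taken over $a,b>0$. The decisive test signals are fast, generally asymmetric square waves in the tracking error.

For Levant's differentiator, the describing functions at amplitude $A$ are $N_1=k_1\Omega/\sqrt A$ and $N_2=4k_3/(\pi A)$, with $\Omega\approx1.113$. They predict passivity when $k_1^2/k_3\ge4/(\pi\Omega^2)\approx1.03$. By (20), the true threshold is $2$.

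## 6. Examples

*Example 1: Published gains, with output $\dot x_1$.* In [1], Levant's differentiator is simulated with $k_1=6$ and $k_3=28$. These gains pass the describing function test, but the largest index on $F_0$ is $-5/9$. The final hybrid gains in [1] are $k_1=k_2=1$ and $k_3=k_4=8$, for which (19) is at most $-7$. The customary gains $k_1=1.5\sqrt L$, $k_3=1.1L$ of Levant's differentiator [15] have largest index $1/45$ on $F_0$ and a negative largest index on $F_L$.

*Example 2: Linear correction.* Let $\phi(e)=\omega^2e$. Multiplying (6) by $\sinh\omega s$ and integrating by parts gives

$$y(t)=\frac{\omega}{\sinh\omega t}\int_0^t\cosh(\omega s)\,\dot v(s)\,ds.$$

Hence $\dot y=\omega\coth(\omega t)(\dot v-y)$. In this case (25) is a first-order filtered derivative whose bandwidth tends to $\omega$.

*Example 3: A sudden stop.* Let $\phi=L\operatorname{sgn}$ and $v(t)=c\min\{t,T\}$, with $c>0$ and $T\ge c/(2L)$. This input is outside $F_L$. For $t=T+\tau$ with $0<\tau\le c/(2L)$, the solution of (6) follows $v$ until time $t-\sqrt{2c\tau/L}$. It then stays below $v$ with acceleration $-L$. Therefore (25) gives

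$$y(T+\tau)=c-\sqrt{2cL\tau},$$

and $y=0$ for $\tau\ge c/(2L)$. The estimate becomes exact again in finite time, without overshoot.

## 7. Conclusion

Continuous corrections and added linear terms do not by themselves make a differentiator passive. For the two-state family of Theorem 1, the exact criterion is given by (13) and $\phi_2(0+)\ge L$, and the gains covered by [1] violate it. Among all causal differentiators with a square-root error bound at every noise level, passivity on $F_L$ costs no accuracy up to index $1/2$. Beyond that index, the best constant is exactly $2/\sqrt{1-\mu}$. The optimal differentiators constructed here operate in continuous time and use the whole past input. Whether a finite-dimensional system can attain (29) remains open.
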